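# SHARP GROWTH CONDITIONS FOR STRONG CONVERGENCE OF A STOCHASTIC APPROXIMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

Ljung's convergence theorem for the stochastic gradient algorithm uses a bounded Hessian to keep the iterates from escaping. We determine how fast the Hessian may grow. His other hypotheses, which involve a summability and moment exponent $p\ge2$, are retained, and the bias is assumed nonanticipating. A nondecreasing bound $L(|x|)$ then excludes escape if and only if $\int^\infty dr/(rL(r)^p)=\infty$. In dimension at least two there is also an exact test when the gradient and the Hessian are both bounded by functions of the objective value. For the gain $1/n$ the critical growth of the Hessian is $3.591\ldots\log|x|$, and the next term is identified as well.

*Key words and phrases.* Stochastic approximation, stability, unbounded Hessian, integral test, counterexample.

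**1. Introduction.** Let $V$ be a function on $R^d$, let $f=-\nabla V$, and consider the algorithm

$$x(n)=x(n-1)+\gamma(n)[f(x(n-1))+e(n)+\beta(n)]. \tag{1}$$

Ljung [8] proved convergence with probability one (w.p. 1) to the stationary points of $V$. He allowed correlated noise $e(n)$ with $2p$ moments, a vanishing bias $\beta(n)$, and gains with $\sum\gamma(n)^p<\infty$. To exclude $|x(n)|\to\infty$ he assumed that the Hessian is bounded (his condition C3) and that $|f|$ is bounded away from zero at infinity. His Example 1, $V(x)=x^4/4$, shows that C3 cannot simply be dropped.

This paper locates the border between C3 and that example. The answers are integral tests. For noise with bounded moments, under the assumptions of Section 2, they give in particular the following table. The counterexamples for the last two rows are in dimension $d\ge2$.

| Gradient | Hessian | Escape is always excluded if and only if |
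|---|---|---|
| unrestricted | $O((\log\lvert x\rvert)^q)$ | $q\le 1/p$ |
| $O(\lvert x\rvert)$ | $O((\log\lvert x\rvert)^q)$ | $q\le 1/(p-1)$ |
| $O(\lvert x\rvert^g)$, $0\le g<1$ | $O(\lvert x\rvert^q)$ | $q\le (1-g)/(p-1)$ |

In the first row the obstruction is the one in Ljung's example: the iterates overshoot the minimum. In the other rows they move steadily outward, landing at each step in a small region where the gradient has been turned around. In every counterexample $V$ is smooth, tends to infinity, and has just one stationary point.

In one dimension, linear growth of an inward pointing $f$ suffices for the Robbins–Monro procedure (Blum [2]). In several dimensions a globally Lipschitz gradient has remained the standard hypothesis; see Bertsekas and Tsitsiklis [1]. The closest earlier work is that of Patel and coauthors. In [10] and [11] only local smoothness is required and escape is retained as a possible outcome. A sufficient condition for stability of the objective values, restricting smoothness and noise jointly, is given in [11]. Patel and Berahas [9] make gradient descent with diminishing steps diverge by building a function around a prescribed sequence of iterates, an idea that is also used below.

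Other authors handle an unbounded Hessian by fitting the gain to the initial point [7] or to the current iterate [3]. The exponential transient caused by an untuned gain, with a bounded Hessian, is studied in [13]. I know of no earlier necessary and sufficient growth condition for (1).

Section 2 lists the assumptions and Section 3 contains the estimates and the construction. The integral tests are assembled in Section 4. Section 5 finds exact constants for the usual gain sequences. Section 6 shows that, for $d\ge2$, the pathwise stability lemma of [8] allows no growth of the Hessian at all.

**2. General assumptions.** We write $|\cdot|$ for the Euclidean and operator norms, $f_x$ for the derivative of $f$, and $t_n=\sum_1^n\gamma(k)$. A real number $p\ge2$ is fixed. The following are the *standing assumptions*, labelled as in [8].

A1: $V$ is of class $C^2$ on $R^d$, and $f=-\nabla V$.

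A2: The sets $\{V\le c\}$, $c<\sup V$, are compact. We normalize so that $\min V=1$.

A4: $\gamma(n)>0$, $\gamma(n)\to0$ and $t_n\to\infty$.

A5: $\beta(n)\to0$ w.p. 1.

C1: $e(n)=\sum_{k=0}^nh(n,k)\nu(k)$. The $\nu(k)$ are independent centered vectors in $R^{d'}$ with identity covariance and $\sup_k E|\nu(k)|^{2p}<\infty$. The $h(n,k)$ are deterministic, and $|h(n,k)|\le\alpha_n\lambda^{n-k}$, where $0<\lambda<1$ and $\alpha_n\ge1$ is nondecreasing.

C2: $\gamma(n)$ is deterministic and nonincreasing, $1/\gamma(n)$ has bounded increments, and $\sum(\gamma(n)\alpha_n^2)^p<\infty$.

C4: For some $\delta>0$ the set $D_\delta=\{|f|\le\delta\}$ is compact.

E1: $x(0)$, $\beta(n)$ and $\nu(n)$ are adapted to a filtration $\mathcal F_n$, and $\nu(n)$ is independent of $\mathcal F_{n-1}$.

Only E1 is absent from [8]. It says that the bias and the initial point do not depend on future innovations. Two further properties from [8] will be discussed.

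B1: The solution of $z(n)=z(n-1)+\gamma(n)(e(n)-z(n-1))$, $z(0)=0$, tends to zero w.p. 1.

B2: $\liminf|x(n)|<\infty$ w.p. 1.

Let $D_S=\{f=0\}$. By Lemma 2 of [8], C1 and C2 imply B1. By Lemma 1 of [8] and the remark following it, A1, A2, A4, A5, B1 and B2 imply $x(n)\to D_S$ w.p. 1, provided that $V(D_S)$ has no interior point. This proviso holds if $D_S$ is finite or if $V$ is of class $C^d$. In those cases B2 is therefore equivalent to strong convergence, and we study B2.

Throughout, $G$ and $L$ are nondecreasing functions from $[0,\infty)$ to $[1,\infty)$. The candidates to replace C3 are the following, where $O$ refers to $|x|\to\infty$.

H0: $|f_x(x)|=O(L(|x|))$.

H1: $|f(x)|=O(G(|x|))$ and $|f_x(x)|=O(L(|x|))$.

H2: $|f(x)|=O(G(V(x)))$ and $|f_x(x)|=O(L(V(x)))$.

Such a condition is called *admissible* if, together with the standing assumptions, it implies B2. The deciding quantities are

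$$I=\int_1^\infty\frac{ds}{sL(s)^p},\qquad J_k=\int_1^\infty\frac{ds}{G(s)^kL(s)^{p-1}},\quad k=1,2. \tag{2}$$

Their convergence is unaffected when $G$, $L$ or the argument is multiplied by a constant.

Two standard martingale facts are used.

(M1) If $X_n\ge0$ is adapted and $E[X_n\mid\mathcal F_{n-1}]\le X_{n-1}+Y_n$, where $Y_n\ge0$ is predictable and summable w.p. 1, then $X_n$ has a finite limit w.p. 1 [12].

(M2) Let $Q_n$ be predictable and nondecreasing. If $X_n$ is adapted, with $E[X_n\mid\mathcal F_{n-1}]=0$ and $E[|X_n|^2\mid\mathcal F_{n-1}]\le C(Q_n-Q_{n-1})$, then $\sum_1^nX_k=o(Q_n)$ w.p. 1 on $\{Q_n\to\infty\}$.

**3. Basic lemmas.** Lemmas 1 to 5 lead to the sufficient conditions, and the standing assumptions are in force in them. Lemmas 6 and 7 provide the counterexamples. Part (b) of the first lemma is a familiar inequality; cf. [7].

LEMMA 1. (a) *There is a constant $C$ with $|x|\le CV(x)$ for all $x$.*

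(b) *If $|f_x|\le L(V)$ everywhere, then $|f|^2\le2VL(V)$ everywhere.*

PROOF. (a) Let $y$ minimize $V(y)+\delta|y-x|$. Then $|f(y)|\le\delta$, so $y$ lies in the compact set $D_\delta$. Also $\delta|y-x|\le V(x)$. Since $V\ge1$, the claim follows.

(b) Let $v=V(x)$, and follow the ray from $x$ in the direction of $f(x)$. As long as $V\le v$, the slope at distance $t$ is at most $-|f(x)|+tL(v)$. Hence $V$ decreases up to the distance $|f(x)|/L(v)$, by a total of at least $|f(x)|^2/(2L(v))$. This cannot exceed $v$. □

The correlation in the noise is removed by the usual perturbation of the state; see [6]. Put

$$T_n=\frac1{1-\lambda}\sum_{m\ge n}\lambda^{m-n}\gamma(m)\alpha_m^2,\qquad \bar\nu_n=\sum_{k<n}\lambda^{n-k}|\nu(k)|.$$

Clearly $\gamma(n)\le T_n$. If $\alpha_n$ is bounded, then also $T_n=O(\gamma(n))$.

LEMMA 2. *There are an adapted sequence $y(n)$ and deterministic matrices $B_n$ such that*

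$$y(n)=y(n-1)+\gamma(n)[f(x(n-1))+\beta(n)]+B_n\nu(n), \tag{3}$$

$$|y(n-1)-x(n-1)|\le T_n\bar\nu_n,\qquad |B_n|^2\le\gamma(n)T_n. \tag{4}$$

*Moreover,*

$$\sum T_n^p(1+\bar\nu_n+|\nu(n)|)^p<\infty\quad\text{w.p. 1}. \tag{5}$$

*In particular $y(n)-x(n)$, $B_n\nu(n)$ and $\gamma(n)e(n)$ tend to zero w.p. 1.*

PROOF. Define

$$\zeta_n=\sum_{m>n}\gamma(m)\sum_{k\le n}h(m,k)\nu(k),\qquad B_n=\sum_{m\ge n}\gamma(m)h(m,n).$$

Then $\zeta_n-\zeta_{n-1}=B_n\nu(n)-\gamma(n)e(n)$, so $y(n)=x(n)+\zeta_n$ satisfies (3).

With $b_n=\sum_{m\ge n}\lambda^{m-n}\gamma(m)\alpha_m$ we have $|B_n|\le b_n$ and $|\zeta_{n-1}|\le b_n\bar\nu_n$. Schwarz' inequality and the monotonicity of $\gamma$ give $b_n^2\le\gamma(n)T_n\le T_n^2$. This proves (4).

By C2 and Minkowski's inequality, $\sum T_n^p<\infty$. The $p$th moments of $\bar\nu_n$ are bounded, so the series in (5) has finite mean. □

We shall twice use the following calculation. Let $\Delta=\gamma(f+\eta)+B\nu$, where $\gamma\Lambda\le\varepsilon\le1/8$ and $\Lambda|B|^2\le\varepsilon\gamma$. Then

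$$-f\cdot\Delta+\tfrac12\Lambda|\Delta|^2\le-\tfrac12\gamma|f|^2+2\gamma|\eta|^2+\varepsilon\gamma|\nu|^2-f\cdot B\nu. \tag{6}$$

Indeed, $|f||\eta|\le|f|^2/4+|\eta|^2$ and $\frac12|\Delta|^2\le2\gamma^2(|f|^2+|\eta|^2)+|B\nu|^2$. The increment in (3) has this form, with $f$ and $\eta$ equal to

$$f_n=f(y(n-1)),\qquad \eta_n=f(x(n-1))-f_n+\beta(n).$$

The next proof rescales $V$ by a concave function, as in nonexplosion tests for differential equations [4].

LEMMA 3. *If* H2 *holds and $I+J_2=\infty$, then* B2 *holds.*

PROOF. Absorb the constants of H2 into $G$ and $L$. If $I=\infty$, Lemma 1(b) allows us to take $G(v)=(2vL(v))^{1/2}$. We may therefore assume $J_2=\infty$.

Replace $G(v)$ and $L(v)$ by smooth averages of $G(sv)$ and $L(sv)$ over $2\le s\le3$. The new functions are smooth and nondecreasing for $v\ge 1$, $J_2$ is still infinite, and

$$|f|\le G(v),\quad|f_x|\le L(v)\qquad\text{on }\{V\le2v\}.$$

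Put

$$\Psi(v)=\int_1^v\frac{ds}{G(s)^2L(s)^{p-1}},\qquad U=\Psi(V).$$

Then $\Psi$ is concave, $U\ge0$, and $U(x)\to\infty$ as $|x|\to\infty$.

Two inequalities hold for every $\Delta\in R^d$. First, with $v=V(y)$,

$$U(y+\Delta)\le U(y)+\Psi'(v)\left[-f(y)\cdot\Delta+\tfrac12L(v)|\Delta|^2\right]. \tag{7}$$

To see this, let $\Psi_v$ equal $\Psi$ on $[v,\infty)$ and equal its tangent at $v$ on $[1,v]$. Then $\Psi_v$ is concave and $\Psi_v\ge\Psi$. Since $p\ge2$, the function $\Psi'L$ is nonincreasing, so $\Psi_v'(s)L(s)\le\Psi'(v)L(v)$ for all $s$. The function $t\mapsto\Psi_v(V(y+t\Delta))$ has a locally Lipschitz derivative, and its second derivative is therefore at most $\Psi'(v)L(v)|\Delta|^2$ almost everywhere. Integration gives (7).

Second, if $V(y)\le w$, then

$$U(y+\Delta)\le\Psi(w)+\frac{|\Delta|}{G(w)L(w)^{p-1}}, \tag{8}$$

because $|\nabla U|\le G(w)^{-1}L(w)^{1-p}$ on $\{V\ge w\}$.

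Choose $0<\varepsilon\le1/8$ with $8\varepsilon^2+\varepsilon d'\le\delta^2/2$. Fix $N$, and suppose for the moment that $|\beta(n)|\le\varepsilon$ for all $n>N$. Let $n>N$ and $y(n-1)\notin D_\delta$. Write $v=V(y(n-1))$ and $\theta_n=T_n(1+\bar\nu_n)$. Both are $\mathcal F_{n-1}$-measurable.

*Case 1: $\theta_nL(v)\le\varepsilon$.* On $\{V\le2v\}$, Lemma 1(b), applied to the bound before averaging, gives $|f|\le2(vL(v))^{1/2}\le2vL(v)$. A path from level $v$ to level $2v$ thus has length at least $1/(2L(v))>\theta_n$. By (4), the segment from $y(n-1)$ to $x(n-1)$ stays in $\{V\le2v\}$, and so $|\eta_n|\le2\varepsilon$. Now (7) and (6), with $\Lambda=L(v)$, give

$$E[U(y(n))\mid\mathcal F_{n-1}]-U(y(n-1))\le\Psi'(v)\gamma(n)\left(-\tfrac12\delta^2+8\varepsilon^2+\varepsilon d'\right)\le0.$$

*Case 2: $\theta_nL(v)>\varepsilon$.* Let $w=\max(v,V(x(n-1)))$. By (8), applied at level $v$, we have $\Psi(w)\le\Psi(v)+\theta_nL(v)^{1-p}$. Also $|y(n)-y(n-1)|\le\theta_nG(w)(2+|\nu(n)|)$. A second application of (8) yields

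$$U(y(n))-U(y(n-1))\le\theta_nL(v)^{1-p}(3+|\nu(n)|)\le\varepsilon^{1-p}\theta_n^p(3+|\nu(n)|).$$

By (5) and (M1), the process $U(y(n))$, $n\ge N$, stopped on entering $D_\delta$, is bounded w.p. 1. Hence the probability is zero that $|y(n)|\to\infty$ while $y(n)$ avoids $D_\delta$ from time $N$ on.

For general $\beta$, apply this conclusion to the algorithm in which $\beta(n)$ is replaced by zero whenever $n>N$ and $|\beta(n)|>\varepsilon$. On almost every realization with $|x(n)|\to\infty$ there is an $N$ for which the two algorithms agree and $y(n)$ avoids $D_\delta$ from time $N$ on. Such realizations therefore form a null set. □

Bounds in terms of $|x|$ require control of the distance travelled while $V$ decreases. Let $\Lambda_n$ be the maximum of $|f_x|$ on the two segments joining $y(n-1)$ to $x(n-1)$ and to $y(n)$. Given $\varepsilon>0$, call step $n$ *long* if $T_n\Lambda_n>\varepsilon$. Put $Q_n=\sum_1^n\gamma(k)|f_k|^2$.

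LEMMA 4. *There are $\varepsilon>0$ and $C$ such that the following holds w.p. 1 on $\{|x(n)|\to\infty\}$. If $n$ is large, $m\ge n$, and none of the steps $n+1,\dots,m$ is long, then*

$$Q_m\le4V(y(n))+2Q_n,\qquad|y(m)-y(n)|\le C(t_mQ_m)^{1/2}. \tag{9}$$

*Furthermore, infinitely many steps are long.*

PROOF. On this event $|f_k|>\delta$ eventually, so $t_m\le2Q_m/\delta^2$ for large $m$. In particular $Q_m\to\infty$. Three applications of (M2) give

$$\sum_1^mB_k\nu(k)=o(t_m),\qquad\sum_1^mf_k\cdot B_k\nu(k)=o(Q_m),\qquad\sum_1^m\gamma(k)|\nu(k)|^2\sim d't_m. \tag{10}$$

We have $\bar\nu_k^2\le(1-\lambda)^{-1}\sum_{j<k}\lambda^{k-j}|\nu(j)|^2$, and $\gamma$ is nonincreasing. Hence there is a constant $C_1$, depending only on $\lambda$ and $d'$, such that for large $m$

$$\sum_1^m\gamma(k)(1+\bar\nu_k^2+|\nu(k)|^2)\le C_1t_m.$$

Choose $\varepsilon\le1/8$ with $2\varepsilon C_1/\delta^2\le1/8$.

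At a late step $k$ that is not long, $|\eta_k|\le\varepsilon(1+\bar\nu_k)$. Taylor's formula and (6) give

$$V(y(k))-V(y(k-1))\le-\tfrac12\gamma(k)|f_k|^2+\varepsilon\gamma(k)(1+\bar\nu_k^2+|\nu(k)|^2)-f_k\cdot B_k\nu(k).$$

Summing over $n<k\le m$, we obtain for large $n$

$$0\le V(y(n))-\tfrac12(Q_m-Q_n)+\tfrac18Q_m+\tfrac18Q_m.$$

This is the first inequality in (9).

By (3), (10) and Schwarz' inequality, $|y(m)-y(n)|\le(t_mQ_m)^{1/2}+(2\varepsilon C_1+1)t_m$. The second inequality follows because $t_m\le2Q_m/\delta^2$. Finally, if there were only finitely many long steps, (9) would make $Q_m$ bounded. □

Let $\tau(r)=\int_0^rds/G(s)$. This is the time needed to reach radius $r$ at the greatest speed that $G$ permits. We shall use the regularity condition

$$L(r)^{p-1}/\tau(r)^2\ \text{ is nonincreasing for large }r. \tag{11}$$

LEMMA 5. *Assume* H1, (11), *$J_1=\infty$, and that $\alpha_n$ is bounded. Then* B2 *holds.*

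PROOF. Absorb the constants of H1 into $G$ and $L$. Since $J_1=\infty$, the function $\tau$ is unbounded. Define $\ell$ by $\ell(\tau(r))=L(r)^{p-1}$. Then $\ell$ is nondecreasing, $\ell(s)/s^2$ is eventually nonincreasing, and $\int^\infty ds/\ell(s)=\infty$. Note that

$$\tau(r+h)\le\tau(r)+h/G(r),\qquad h\ge0. \tag{12}$$

Consider a realization with $|x(n)|\to\infty$ on which A5, (10) and the conclusions of Lemmas 2 and 4 hold. The constants $K_i$ may depend on it. Let $R_n$ be the largest of the norms $|x(k)|$ and $|y(k)|$, $k\le n$. By (3) and (10), for a suitable $K_1$,

$$R_n\le P_n:=K_1+\sum_1^n\gamma(k)\big(G(|x(k-1)|)+K_1\big).$$

Since $P_n-P_{n-1}\le(1+K_1)\gamma(n)G(P_{n-1})$, inequality (12) gives $\tau(R_n)\le K_2t_n$. Moreover,

$$Q_n\le G(R_n)^2t_n,\qquad V(y(n))\le V(0)+\int_0^{R_n}G\le V(0)+G(R_n)^2\tau(R_n).$$

Let $n$ and $m+1$ be consecutive long steps, with $n$ large. By (9), $|y(m)|\le R_n+K_3G(R_n)(t_nt_m)^{1/2}$. Hence, by (12), $\tau(|y(m)|)\le K_4(t_nt_m)^{1/2}$.

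The segments that define $\Lambda_{m+1}$ lie within distance $|y(m)|+1+3G(|y(m)|+1)$ of the origin. At this radius $\tau$ is at most $\tau(|y(m)|)+4$. Put $\bar t=(t_nt_{m+1})^{1/2}$. As step $m+1$ is long and $T_k=O(\gamma(k))$, there are $c>0$ and $K$, independent of $n$ and $m$, with

$$\gamma(m+1)^{p-1}\ge c/\ell(K\bar t).$$

For $t_n\le s\le\bar t$ we have $\ell(Ks)\ge(s/\bar t)^2\ell(K\bar t)$. For $s\ge\bar t$ we have $\ell(Ks)\ge\ell(K\bar t)$. Therefore

$$\int_{t_n}^{t_{m+1}}\frac{ds}{\ell(Ks)}\le\frac{2(t_{m+1}-\bar t)}{\ell(K\bar t)}\le\frac2c\,(t_{m+1}-t_n)\,\gamma(m+1)^{p-1}\le\frac2c\sum_{n+1}^{m+1}\gamma(k)^p.$$

The last inequality uses the monotonicity of $\gamma$. Summing over the infinitely many pairs of consecutive long steps gives $\sum\gamma(k)^p=\infty$, contrary to C2. □

We turn to the construction. Let $\mathbf i$ be the first coordinate vector.

LEMMA 6. *Let $d\ge2$ and $0<\eta_0<1$. There are $\varepsilon,b,\omega\in(0,1)$ and $C$ with the following property. Suppose that positive numbers $\gamma(n)$, $g_n$ and $r_0$ satisfy $\sum\gamma(n)=\infty$ and*

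$$1\le\frac{\gamma(n)}{\gamma(n+1)}\le1+\varepsilon,\qquad1\le\frac{g_{n+1}}{g_n}\le1+\varepsilon,\qquad\gamma(1)g_1\le\varepsilon r_0. \tag{13}$$

*Put $\rho_n=\gamma(n)g_n$ and $r_n=r_{n-1}+\rho_n$. Then there is a $C^\infty$ function $V$ satisfying* A2 *and* C4, *whose only stationary point is a nondegenerate minimum at $0$, with these two properties.*

(a) *For $n\ge2$ and $r_{n-1}\le|x|\le r_n$,*

$$|f(x)|\le(1+2\eta_0)g_n,\qquad|f_x(x)|\le C/\gamma(n),\qquad V(x)\ge1+b\sum_{j\le n-2}\gamma(j)g_j^2.$$

(b) *If $|x(0)-r_0\mathbf i|\le\omega\rho_1$ and $|e(n)+\beta(n)|\le\varepsilon g_n$ for all $n$, then $|x(n)|\to\infty$.*

PROOF. We first construct a smooth function $\phi(\xi)=b\xi_1+\psi(\xi)$, where $\psi$ is supported in $|\xi|<1/4$ and $|\psi|\le b/2$, such that for some $c_0>0$

$$c_0\le|\nabla\phi|\le1+\eta_0\ \text{ everywhere},\qquad\nabla\phi(\xi)=\xi-\mathbf i\ \text{ for }|\xi|\le\omega. \tag{14}$$

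Let $\Phi$ rotate the first two coordinates of $\xi$ through an angle that depends smoothly on $|\xi|$. The angle is $\pi$ for $|\xi|\le1/8$ and $0$ for $|\xi|\ge1/5$. This map is a diffeomorphism, so its first component $\Phi_1$ has no stationary point. Choose $b<1$ with $b|\nabla\Phi_1|\le1$, and start from $b\Phi_1$, which equals $-b\xi_1$ for $|\xi|\le1/8$.

On $|\xi|\le b/8$ replace it by $-m(|\xi|)\xi_1$. Here $m$ is smooth, takes values in $[b,1]$, equals $1$ near $0$ and $b$ near $b/8$, and satisfies $r|m'(r)|\le\eta_0b/2$. Such an $m$ exists because $\int_0dr/r$ diverges. The new gradient is within $\eta_0b/2$ of $-m\mathbf i$.

Finally add $\frac12|\xi|^2\chi(\xi/\omega)$, where $\chi$ is a smooth function of compact support equal to $1$ on the unit ball. This term and its gradient are $O(\omega)$. For small $\omega$ the resulting function $\phi$ has all the stated properties.

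Now let $\varepsilon\le\min(1/8,c_0,\omega/3)$ be so small that $(1+\eta_0+\varepsilon)(1+\varepsilon)\le1+2\eta_0$. By (13), $\rho_{n+1}/\rho_n$ lies between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. Induction then gives $\rho_n\le\varepsilon r_{n-1}$. The intervals

$$I_n=[r_{n-1}-\rho_n/4,\ r_{n-1}+\rho_n/4]$$

are disjoint, and the gap after $I_n$ has length at least $\rho_n/4$.

Choose a smooth convex function $W$ on $[0,\infty)$ such that $W(r)-1$ is a positive multiple of $r^2$ near $0$, $W'=bg_n$ on $I_n$, and $W''\le Cg_n/\rho_n$ in the gap after $I_n$. Define

$$V(x)=W(|x|)+\sum_{n\ge1}g_n\rho_n\,\psi\!\left(\frac{x-r_{n-1}\mathbf i}{\rho_n}\right).$$

The terms of the sum have disjoint supports. At $x=r_{n-1}\mathbf i+\rho_n\xi$ with $|\xi|\le1/4$,

$$\nabla V(x)=g_n\left[\nabla\phi(\xi)+b\left(\frac x{|x|}-\mathbf i\right)\right],\qquad\left|\frac x{|x|}-\mathbf i\right|\le\frac\varepsilon2. \tag{15}$$

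At these points $|\nabla V|\ge c_0g_n/2$, and elsewhere $|\nabla V|=W'(|x|)$. Thus C4 holds and $0$ is the only stationary point.

The annulus in (a) meets only the supports numbered $n$ and $n+1$. The bound on $f$ follows from (14) and (15). The bound on $f_x$ follows from $g_n/\rho_n=1/\gamma(n)$ and $W'(|x|)/|x|\le2g_n/r_{n-1}\le2/\gamma(n)$.

Next, $W(r_{n-1})\ge1+b\sum_{j\le n-1}g_j\rho_j$. On the annulus the sum in the definition of $V$ is at least $-\frac b2(1+\varepsilon)^4g_{n-1}\rho_{n-1}\ge-bg_{n-1}\rho_{n-1}$. This proves the last bound in (a). It also shows that $V\to\infty$, so A2 holds and $\min V=V(0)=1$.

For (b), suppose that $x(n-1)=r_{n-1}\mathbf i+\rho_n\xi$ with $|\xi|\le\omega$. By (14) and (15), the term $\rho_n\xi$ cancels in (1), and

$$|x(n)-r_n\mathbf i|\le\tfrac32\varepsilon\rho_n\le\omega\rho_{n+1}.$$

By induction this holds for all $n$. Hence $|x(n)|\ge(1-\varepsilon)r_n\to\infty$. □

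LEMMA 7. *Let $d\ge2$, $k\in\{1,2\}$ and $D>0$, and suppose that $I+J_k<\infty$. Then there are a gain sequence satisfying* A4 *and* C2 *with constant $\alpha_n$, and a function $V$ as in Lemma 6 satisfying* H$k$, *with the following property. For every $x(0)$ in a certain ball and all disturbances with $|e(n)+\beta(n)|\le D$, we have $|x(n)|\to\infty$.*

PROOF. Take the constants of Lemma 6 for $\eta_0=1/2$. Put $\gamma(1)=1$, $g_1=\max(1,D/\varepsilon)$ and $r_0=g_1/\varepsilon$. Let $s_n=r_n$ if $k=1$, and $s_n=1+b\sum_{j\le n}\gamma(j)g_j^2$ if $k=2$. Define recursively

$$g_{n+1}=\min\{(1+\varepsilon)g_n,\ g_1G(s_n)\},\qquad\frac1{\gamma(n+1)}=\min\left\{\frac1{\gamma(n)}+\varepsilon,\ L(s_n)\right\}. \tag{16}$$

Since $G$ and $L$ are nondecreasing and at least $1$, (13) holds. Also $\gamma(n)\ge1/n$, so Lemma 6 applies.

On the $n$th annulus, the quantity $|x|$ (if $k=1$) or $V(x)$ (if $k=2$) is at least $s_{n-2}$. By (13) and (16), $g_n\le2g_1G(s_{n-2})$ and $1/\gamma(n)\le2L(s_{n-2})$. Hence H$k$ holds. Divergence follows from Lemma 6(b).

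It remains to prove $\sum\gamma(n+1)^p<\infty$. Note that $s_n-s_{n-1}\ge b\gamma(n)g_n^k$. Divide the indices into three classes.

(i) $1/\gamma(n+1)=1/\gamma(n)+\varepsilon$. At the $j$th such index $\gamma(n+1)\le1/(\varepsilon j)$, so these terms have a finite sum.

(ii) $\gamma(n+1)=1/L(s_n)$ and $g_{n+1}=g_1G(s_n)$. Then

$$\gamma(n+1)^p\le\frac{\gamma(n+1)g_{n+1}^k}{G(s_n)^kL(s_n)^{p-1}}\le\frac4b\int_{s_{n-1}}^{s_n}\frac{ds}{G(s)^kL(s)^{p-1}}.$$

These terms have a finite sum because $J_k<\infty$.

(iii) $\gamma(n+1)=1/L(s_n)$ and $g_{n+1}=(1+\varepsilon)g_n$. At the $j$th such index,

$$s_nL(s_n)\ge bg_n\ge b(1+\varepsilon)^{j-1}=:w_j^2.$$

One of the two factors on the left is at least $w_j$, so $\gamma(n+1)^p\le w_j^{-p}+L(w_j)^{-p}$. The $w_j$ grow geometrically and $I<\infty$, so these terms too have a finite sum. □

**4. Main results.** The first theorem gives the exact replacement for C3.

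THEOREM 1. *For every $d\ge1$ and $p\ge2$, condition* H0 *is admissible if and only if*

$$\int_1^\infty\frac{dr}{rL(r)^p}=\infty.$$

*When the integral converges, there is a counterexample with $V$ smooth and strongly convex.*

PROOF. Let $I=\infty$. By Lemma 1(a), H0 implies $|f_x|\le CL(CV)$ for some $C$. Lemma 1(b) supplies a bound on $f$ in terms of $V$, and Lemma 3 gives B2.

Let $I<\infty$. We may assume that $L$ is constant on $[0,1]$. Take $V(x)=W(|x|)$, where $W(0)=1$, $W'(0)=0$, and $W''(r)$ is a smooth average of $L(sr)$ over $1/2\le s\le1$. Then $V$ is strongly convex, H0 holds, and $W'(r)\ge rL(r/4)/2$. Starting from $1/\gamma(0)=0$, put

$$1/\gamma(n)=\min\{1/\gamma(n-1)+1,\ L(2^n)/8\}.$$

This gain is nonincreasing and at least $1/n$. Moreover $\sum\gamma(n)^p\le\sum j^{-p}+8^p\sum L(2^n)^{-p}<\infty$.

Take $\beta=0$ and any noise satisfying C1 with constant $\alpha_n$. Then $D=\sup_n\gamma(n)|e(n)|$ is finite w.p. 1, by Lemma 2. If $|x(n-1)|\ge\max(2^{n+2},D)$, then

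$$|x(n)|\ge\gamma(n)W'(|x(n-1)|)-|x(n-1)|-D\ge2|x(n-1)|.$$

Thus $|x(n)|\to\infty$ whenever $|x(0)|\ge\max(8,D)$. The probability of this event tends to one as $|x(0)|\to\infty$. □

When the gradient is restricted as well, the Hessian may grow faster.

THEOREM 2. *Let $d\ge2$ and $p\ge2$. Condition* H2 *is admissible if and only if $I+J_2=\infty$.*

PROOF. Sufficiency is Lemma 3. For necessity use Lemma 7 with $k=2$, $\beta=0$, and independent $e(n)$ uniformly distributed on a cube centered at the origin. □

THEOREM 3. *Let $d\ge2$ and $p\ge2$, and consider noise with bounded $\alpha_n$. If $I=\infty$, or if $J_1=\infty$ and* (11) *holds, then* H1 *is admissible. If $I+J_1<\infty$, then* H1 *is not admissible.*

PROOF. The two sufficient conditions are Theorem 1 and Lemma 5. The last assertion follows from Lemma 7 with $k=1$, as in the preceding proof. □

The first row of the table in Section 1 follows from Theorem 1. The other rows follow from Theorem 3 on taking $G=1+r$ and $L=(1+\log(1+r))^q$, or $G=(1+r)^g$ and $L=(1+r)^q$. For these functions (11) holds whenever $J_1=\infty$, and $I<\infty$ whenever $J_1<\infty$.

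**5. The Robbins–Monro procedure with prescribed gains.** In the counterexamples above the gain was chosen together with $V$. If the gain is fixed in advance, the constants matter.

Let $\gamma(n)=An^{-a}$ with $A>0$ and $0<a\le1$. The function $(1+e^s)/s^a$, $s>0$, has a unique minimum, at the root $s_*$ of $s=a(1+e^{-s})$. Put

$$\kappa=\frac{1+e^{s_*}}{s_*^a},\qquad\mu_*=\frac a{2(s_*+1-a)},\qquad L_\mu(r)=\frac\kappa A(\log r)^a\left(1-\frac\mu{(\log\log r)^2}\right).$$

For $a=1$ the values are $s_*\approx1.278$, $\kappa\approx3.591$ and $\mu_*\approx0.391$.

THEOREM 4. *Let $d\ge1$ and $\gamma(n)=An^{-a}$. Consider the condition that $|f_x(x)|\le L_\mu(|x|)$ for all large $|x|$.*

(a) *If $\mu>\mu_*$, this condition and the standing assumptions imply* B2.

(b) *If $\mu<\mu_*$, the condition is satisfied by a smooth, strongly convex $V$ with the following property. For any disturbances with $\gamma(n)(e(n)+\beta(n))\to0$, we have $|x(n)|\to\infty$ as soon as $|x(0)|$ is large enough.*

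The constant $\mu_*$ comes from a discrete Riccati equation, in the same way as the constant $1/4$ in Kneser's oscillation criterion [5].

PROOF. The function $F(s)=\log\max(1,\kappa s^a-1)$ is nondecreasing and Lipschitz on $[0,\infty)$. By the definition of $\kappa$, $F(s)\le s$, with equality only at $0$ and $s_*$. Differentiation gives $F'(s_*)=1$ and $F''(s_*)=(a-1)/s_*-1$.

Consequently, if $s\to s_*$ and $h=\kappa s^a(1-(\mu+o(1))/\log^2n)$ as $n\to\infty$, then

$$\log(h-1)-s=-(k_1+o(1))(s-s_*)^2-\frac{k_2\mu+o(1)}{\log^2n}, \tag{17}$$

where $k_1=(s_*+1-a)/(2s_*)$ and $k_2=1+e^{-s_*}=s_*/a$. Note that $4k_1k_2\mu_*=1$.

(a) Fix a realization on which $\gamma(n)|e(n)+\beta(n)|\le1$ for $n>N$, where $N$ is large. Choose $u_N\ge3\log(N+1)$ so large that

$$V(x(n))^{1/2}\le e^{u_n},\qquad|x(n)|\le nu_ne^{u_n} \tag{18}$$

holds for $n=N$. For $n>N$ put

$$h_n=\gamma(n)L_\mu(nu_{n-1}e^{u_{n-1}}),\qquad u_n=u_{n-1}+\log\max(1,h_n-1)+4/n.$$

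Then $u_n\ge3\log(n+1)$ for all $n\ge N$.

We prove (18) by induction. Write $u=u_{n-1}$ and $\Lambda=h_n/\gamma(n)$, and let $V$ and $f$ denote the values at $x(n-1)$. For large $N$ we have $1\le\Lambda\le Cu$, and $\Lambda$ bounds $|f_x|$ on the ball of radius $ue^u$ about $x(n-1)$.

Moving the distance $(2V/\Lambda)^{1/2}$ in the direction of $f$ stays in this ball. Since the objective is positive, Taylor's formula gives $|f|^2\le2\Lambda V$. Hence the step $\Delta=x(n)-x(n-1)$ has length at most $A(2\Lambda)^{1/2}e^u+1\le ue^u$. This proves the second part of (18).

Taylor's formula also gives

$$V(x(n))\le\left(V-\frac{|f|^2}{2\Lambda}\right)+\frac{|\Lambda\Delta-f|^2}{2\Lambda}.$$

Here $\Lambda\Delta-f$ is within distance $\Lambda$ of $(h_n-1)f$. By the triangle inequality,

$$V(x(n))^{1/2}\le\max(1,h_n-1)V^{1/2}+\Lambda^{1/2}.$$

As $\Lambda^{1/2}\le e^u/n$ for large $N$, the first part of (18) follows.

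Now set $s_n=u_n/n$ and $w_n=u_{n-1}+\log(nu_{n-1})$. Then

$$n(s_n-s_{n-1})=\log\max(1,h_n-1)-s_{n-1}+\frac4n,\qquad h_n=\kappa\left(\frac{w_n}n\right)^a\left(1-\frac\mu{\log^2w_n}\right).$$

Since $\mu>0$ and $w_n\le(n+1)s_{n-1}+2\log n$, we obtain

$$s_n-s_{n-1}\le\frac{F(s_{n-1})-s_{n-1}}n+C\,\frac{s_{n-1}+\log n}{n^2}.$$

The first term on the right is nonpositive. It follows that $s_n$ is bounded, that it converges, and that $\sum(s_{n-1}-F(s_{n-1}))/n<\infty$. The limit must therefore be $0$ or $s_*$.

Suppose the limit is $s_*$. Then $w_n/n=s_{n-1}+O(n^{-1}\log n)$, so (17) applies with $s=s_{n-1}$ and $h=h_n$. It shows that $s_n$ is eventually decreasing. Thus $X_n=(s_n-s_*)\log n$ is eventually positive. It also gives

$$X_n-X_{n-1}=\frac{-(k_1+o(1))X_{n-1}^2+(1+o(1))X_{n-1}-k_2\mu+o(1)}{n\log n}.$$

Since $4k_1k_2\mu>1$, the numerator is eventually below a negative constant. Hence $X_n\to-\infty$, a contradiction.

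Therefore $s_n\to0$ and $h_n\to0$. It follows that $u_n=O(\log n)$, and by (18) $|x(n)|$ grows at most polynomially. The quantities $\Lambda_n$ of Lemma 4 are then $O(\log n)$.

The terms numbered $n$ to $2n$ of the series in C2 show that $\gamma(n)\alpha_n^2=O(n^{-1/p})$, and so $T_n=O(n^{-1/p})$. Only finitely many steps are long, and Lemma 4 gives B2.

(b) Take $V(x)=W(|x|)$, where $W(0)=1$ and $W'(0)=0$. Let $W''$ be smooth, positive, nondecreasing, constant near $0$, and equal to $L_\mu$ for large $r$. Then $W'(r)/r$ is nondecreasing and at most $W''(r)$, so the Hessian bound holds. For large $r$,

$$(1-1/\log r)\,L_\mu(r/\log r)\le W'(r)/r\le L_\mu(r).$$

Put $c=1/(2k_1)$, $s_n=s_*+c/\log n$ and $r_n=e^{ns_n}$. The last display shows that (17) applies with $s=s_{n-1}$ and $h=\gamma(n)W'(r_{n-1})/r_{n-1}$. Hence

$$\log\frac{\gamma(n)W'(r_{n-1})-r_{n-1}-1}{r_{n-1}}=s_{n-1}-\frac{k_1c^2+k_2\mu+o(1)}{\log^2n}.$$

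On the other hand,

$$\log\frac{r_n}{r_{n-1}}=s_{n-1}-\frac{c+o(1)}{\log^2n}.$$

The condition $\mu<\mu_*$ is equivalent to $k_1c^2+k_2\mu<c$. Thus $\gamma(n)W'(r_{n-1})-r_{n-1}-1\ge r_n$ for all $n$ beyond some $N$.

Increase $N$ so that $\gamma(n)|e(n)+\beta(n)|\le1$ for $n>N$. By the monotonicity of $W'(r)/r$, the inequality $|x(N)|\ge r_N$ then implies $|x(n)|\ge r_n$ for all $n\ge N$. Finally $W'(r)/r\to\infty$, so $|x(N)|\to\infty$ as $|x(0)|\to\infty$. □

With gains of order $1/n$, linear growth of $f$ permits a Hessian of polynomial growth, up to a definite exponent.

THEOREM 5. *Let $A,K,q>0$ and $\gamma(n)=A/(n+n_0)$ with $n_0\ge0$. Consider the condition*

$$\limsup_{|x|\to\infty}|f(x)|/|x|\le K,\qquad|f_x(x)|=O(|x|^q). \tag{19}$$

(a) *If $qAK<1$ and $\alpha_n$ is bounded, then* (19) *and the standing assumptions imply* B2.

(b) *Let $qAK>1$, $d\ge2$ and $D>0$. For all large $n_0$ there is a function $V$ as in Lemma 6 that satisfies* (19) *and has the following property. For every $x(0)$ in a certain ball and all disturbances with $|e(n)+\beta(n)|\le D$, we have $|x(n)|\to\infty$.*

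PROOF. (a) Choose $K'>K$ with $qAK'<1$. For large $n$,

$$|x(n)|\le(1+AK'/n)|x(n-1)|+C(1+|e(n)|)/n.$$

The series $\sum(1+|e(n)|)n^{-1-AK'}$ has finite mean, so $|x(n)|=O(n^{AK'})$ w.p. 1. Hence $T_n\Lambda_n=O(n^{qAK'-1})\to0$, and Lemma 4 gives B2.

(b) Choose $K'<K$ with $qAK'>1$, and $\eta_0$ with $(1+2\eta_0)K'\le K$. Apply Lemma 6 with $g_n=K'r_{n-1}$. Condition (13) holds for large $n_0$, and $\varepsilon g_1\ge D$ for large $r_0$. Since $r_n=(1+K'\gamma(n))r_{n-1}$ is of order $n^{AK'}$, we have $1/\gamma(n)=O(r_{n-1}^q)$. Lemma 6(a) now gives (19), and Lemma 6(b) gives divergence. □

**6. Extension to general disturbances.** Lemma 3 of [8] derives B2 from C3 and C4 on each realization, with B1 as the only hypothesis on the noise. At that level of generality no unbounded $L$ can be allowed when $d\ge2$.

THEOREM 6. *Let $d\ge2$, let $L$ be unbounded, and let $\gamma(n)$ be any deterministic sequence satisfying* A4. *There is a function $V$ as in Lemma 6 that has a bounded gradient and satisfies* H0, *and for which $|x(n)|\to\infty$ with $\beta=0$, some $x(0)$, and some deterministic sequence $e(n)$ satisfying* B1.

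PROOF. Construct $V$ as in the proof of Lemma 7, with $k=1$, $G=1$ and $g_1=1$, using an auxiliary gain sequence in (16). The verification of H1 there did not use the convergence of the integrals. We have $g_j=1$ for all $j$, and $\rho_j\to0$ because $L$ is unbounded. By (14) and (15), $f(r_j\mathbf i)=\mathbf i$ for every $j$.

Return to the given gain. Let $x(n)=r_j\mathbf i$, where $j$ is the largest index with $r_j\le r_0+t_n$. Then $|x(n)|\to\infty$ and $w(n)=x(n)-(r_0+t_n)\mathbf i\to0$. Equation (1) holds if $e(n)$ is defined by $\gamma(n)e(n)=w(n)-w(n-1)$. The sequence in B1 then satisfies

$$z(n)-w(n)=(1-\gamma(n))\big(z(n-1)-w(n-1)\big)-\gamma(n)w(n-1).$$

By A4 and $w(n)\to0$, it follows that $z(n)\to0$. □

**7. Conclusions.** Under the standing assumptions, the bounded Hessian in Ljung's theorem can be replaced by a bound $L(|x|)$ exactly when $\int^\infty dr/(rL(r)^p)$ diverges. For $p=2$ this allows growth like $(\log|x|)^{1/2}$ and no higher power of the logarithm. Increasing $p$ admits more slowly decreasing gains, and reduces the permitted growth.

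Some cases are not decided here. They are the boundary values $\mu=\mu_*$ in Theorem 4 and $qAK=1$ in Theorem 5, and the sufficiency of $J_1=\infty$ when (11) fails or $\alpha_n$ is unbounded. The sufficient conditions all use E1. The counterexamples in Theorems 2, 3 and 5 are stated for bounded disturbances.
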